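\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title[Fairness in expectation for non-stationary bandits]
{Tight regret bounds for non-stationary multi-armed bandits with fairness in expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bandit algorithm is meritocratically fair if it prefers one arm to another only when the first is better. Shaarad and Dukkipati showed that this is compatible with sublinear regret when the means drift by at most $\rho$ per step. We study how far their bound can be improved, even if the constraint is weakened so that only the unconditional distribution of the chosen arm has to be within total variation distance $\delta$ of a fair one. We determine the minimax regret under this constraint, up to logarithmic factors, for every number of arms $k$, horizon $T$, drift $\rho$ and tolerance $\delta$. For $T\ge\rho^{-2/3}$ it is
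\[
T\min\{1,(K\rho)^{1/3}\},\qquad K=\min\{k^3,\;k+1/\delta\},
\]
whereas the rate without fairness has $K=k$. For small $\delta$ we obtain the order $T\min\{1,k(\rho\log(1/\delta))^{1/3}\}$ up to absolute constants. For $\delta=0$, any positive drift forces linear regret. In a stationary environment the same constraint costs at most logarithmic factors, so its price is due to drift.
\end{abstract}

\maketitle

\section{Introduction}
In a stochastic $k$-armed bandit problem, an agent repeatedly chooses an arm and observes its reward. When the arms stand for people, low regret is not the only concern. \citet{joseph2016} require that, with probability $1-\delta$, an arm is never given a higher probability than another arm that is at least as good. They show that this can delay learning for about $k^3$ steps.

\citet{shaarad2020} carried the requirement over to slowly varying environments, where each mean moves by at most $\rho=T^{-\kappa}$ per step. Their algorithm \textsc{Fair-UCB}e is fair with $\delta=2T^{-\alpha/2}$ and has regret $\tilde O(k^{3/2}T^{1-\alpha/2})$, for a parameter $\alpha<\kappa/2$. They give no lower bound. To our knowledge, the best published lower bound that grows with the drift is $\Omega(T(k\rho)^{1/3})$, which makes no use of fairness \citep{krishnamurthy2021,suk2024}.

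Is fairness under drift expensive only because the definition is so strict? The definition constrains the agent after almost every history. A candidate who cares about the overall chance of being chosen at time $t$ asks for much less, since good and bad luck in the observations may then cancel. We call this weaker requirement fairness in expectation. We will see that it is essentially free when the environment is known to be stationary.

Drift changes this. Two arms that are equally good now must have the same chance now, although their pasts may differ, and the past is all that the agent has observed. Treating the arms symmetrically is therefore no longer enough. The selection probabilities must be insensitive to every small difference that drift could have erased, and this limits how fast they can grow with merit.

\subsection*{Contributions}
Our main result is a lower bound for every algorithm that is fair in expectation, and hence for every algorithm that is fair in the sense of \citet{shaarad2020}. It exceeds the unconstrained rate by a factor of up to $k^{2/3}/\log k$. The hard environments place the arms on a stack of rotating wheels. A second lower bound shows that the regret keeps growing as $\delta\to0$, even on one stationary environment. We also give two algorithms that are fair in expectation. Together they match the first bound up to logarithmic factors for all parameters, and the second up to constants when $\delta\le1/T$.

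\section{Preliminaries}
There are $k\ge2$ arms and $T\ge2$ time steps. An environment fixes in advance a reward distribution on $[0,1]$, with mean $\mu_i^t$, for each arm $i\in[k]$ and time $t\in[T]$. Rewards are independent. The \emph{drift} of an array $(x_i^t)$ is $\max_{i,t}|x_i^{t+1}-x_i^t|$. An environment is \emph{admissible} if its means have drift at most a known $\rho\in[0,1]$. (\citet{shaarad2020} use a strict inequality, which affects only constants.)

A randomized algorithm chooses arm $i^t$ at time $t$. Its dynamic regret is
\[
R(T)=\sum_{t=1}^T\Big(\max_i\mu_i^t-\sum_ip_i^t\mu_i^t\Big),\qquad p_i^t=\Prob(i^t=i).
\]
Call a nonnegative vector $y$ \emph{fair at time $t$} if $\mu_i^t\le\mu_j^t$ implies $y_i\le y_j$. These vectors form a convex cone. We write $U_B$ for the uniform distribution on $B\subseteq[k]$, so $U_{[k]}$ is always fair.

\begin{definition}[$\delta$-Fairness; \citealp{joseph2016,shaarad2020}]\label{def:strong}
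An algorithm is $\delta$-fair if, in every admissible environment, with probability at least $1-\delta$, the conditional distribution of $i^t$ given the history is fair at time $t$ for all $t$.
\end{definition}

\begin{definition}[$\delta$-Fairness in expectation]\label{def:weak}
An algorithm is $\delta$-fair in expectation if, in every admissible environment and for every $t$, there is a probability vector $y$, fair at time $t$, with $\frac12\|p^t-y\|_1\le\delta$.
\end{definition}

Definition \ref{def:strong} implies Definition \ref{def:weak}: replace the conditional distribution by $U_{[k]}$ whenever it is unfair, and take expectations. Let $R^*$ be the infimum, over algorithms that are $\delta$-fair in expectation, of the worst regret in an admissible environment. Unless stated otherwise, $0<\delta<1$. We put
\[
L=\log(8kT^2/\delta).
\]
The letters $c,C$ denote positive absolute constants, and $O(\cdot)$ hides only such constants.

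Both algorithms use the following estimator. Suppose that at $n$ given times the arm is drawn independently from a distribution $\pi$. Let $\hat\mu_i$ be the total reward from arm $i$ at these times, divided by $n\pi_i$. If $\bar\mu_i$ is the average of $\mu_i^s$ over the $n$ times, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Prob(|\hat\mu_i-\bar\mu_i|>x)\le2\exp(-n\pi_ix^2/3),\qquad 0<x\le1.
\end{equation}

\section{Algorithms and regret bounds}
We first describe two ways of exploiting the weaker definition. We then state their guarantees and the lower bounds that match them.

\subsection{\textsc{Fair-Search}}
To discard arms fairly, it suffices to find a threshold that is not close to any mean. Such a threshold is found fastest by sampling only the arms near it, which Definition \ref{def:strong} forbids. Under Definition \ref{def:weak}, the agent may concentrate on a random set $S$ of arms, provided that all active arms have the same expected share.

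Algorithm \ref{alg:search} does this by random bisection. It keeps an active set $B$, whose means lie in an interval $[b,b+D]$, and looks for a threshold in the middle third. At each split, an arm stays in $S$ with probability $1/2$ and its weight $v$ doubles. The algorithm restarts in epochs of $H$ steps, abandoning any unfinished search, where
\[
H=\min\{T,\lfloor(L/\rho^2)^{1/3}\rfloor\},\qquad g=\sqrt{L/H}.
\]
When $\rho=0$ we read this as $H=T$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One epoch of \textsc{Fair-Search}}\label{alg:search}
$B\leftarrow[k]$, $b\leftarrow0$, $D\leftarrow1$\;
\While{$D\ge400kg$}{
 \tcp{One search}
 $\epsilon\leftarrow D/(100k)$, $I\leftarrow[b+D/3,\,b+2D/3]$\;
 $S\leftarrow B$, $B_+\leftarrow\emptyset$, $v\leftarrow1/(4k)$\;
 \ForEach{level $r=0,1,\ldots$ with $v_r:=2^r/(4k)\le1/2$}{
  For $\lceil48Lv_r^{1/3}/\epsilon^2\rceil$ steps, draw the arm from $\pi=v\mathbf 1_S+(1-v|S|)U_B$\;
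  \If{$v|S|\le1/2$}{
   Compute $\hat\mu_i$, $i\in S$, from these steps\;
   $x\leftarrow$ midpoint of $I$, $d_r\leftarrow\epsilon v_r^{-2/3}$\;
   $S_+\leftarrow\{i\in S:\hat\mu_i\ge x\}$, $v\leftarrow2v$\;
   \eIf{a fair coin shows heads}{
    $S\leftarrow S_+$, $I\leftarrow I\cap[x+d_r,\infty)$\;}{
    $B_+\leftarrow B_+\cup S_+$, $S\leftarrow S\setminus S_+$, $I\leftarrow I\cap(-\infty,x-d_r]$\;}
  }
 }
 \If{$S=\emptyset$ (the search succeeds)}{
  \lIf{$B_+\ne\emptyset$}{$B\leftarrow B_+$, $b\leftarrow b+D/3$}
  $D\leftarrow2D/3$\;
 }
}
Draw from $U_B$ until the epoch ends\;
\end{algorithm}

\subsection{\textsc{Fair-Offset}}
When $\delta$ is larger, it is better to let the probability of an arm be a Lipschitz increasing function $\phi$ of its current mean. A survey of all arms takes so long that the distribution $q$ computed from it is out of date. Algorithm \ref{alg:offset} uses $q$ only to propose a few candidates. It tries them briefly and selects one by rejection sampling. The survey and the trials themselves follow the unfair distribution $q$, so their contribution is subtracted from the first acceptance probability.

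For a sufficiently large absolute constant $C_1$, put
\begin{gather*}
W=C_1L^3\big(\sqrt{k/T}+(k\rho)^{1/3}+(\rho/\delta)^{1/3}\big),\qquad J=\lceil2L\rceil+1,\\
a=1+\log_2k,\quad \zeta=\frac1{400a},\quad w_\ell=\frac{e^{-\zeta\ell}}{\zeta},\quad N_\ell=\Big\lceil\frac{144L}{(\zeta w_\ell)^2}\Big\rceil.
\end{gather*}
If $W\ge1$, the algorithm plays uniformly. Otherwise it repeats the epoch in Algorithm \ref{alg:offset}, replacing each observed reward $r$ by a Bernoulli$(r)$ draw. In stage $\ell$, the current estimates $\hat\mu_i$ define
\begin{equation}\label{eq:phi}
\begin{gathered}
u(x)=1+\frac{(\max_j\hat\mu_j-x)_+}{w_\ell},\qquad
\phi(x)=\frac{u(x)^{-a}}{\sum_ju(\hat\mu_j)^{-a}}+\frac{u(x)^{-2}}k,\\
Z=\sum_j\phi(\hat\mu_j)\in[1,2],\qquad q_i=\phi(\hat\mu_i)/Z.
\end{gathered}
\end{equation}
A superscript $-$ marks the value of a quantity in the previous frame, and $\clip$ is the projection onto $[0.9,1.1]$. Clipping keeps all acceptance probabilities in $[0,1]$.

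\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One epoch of \textsc{Fair-Offset}}\label{alg:offset}
$\hat\mu_i\leftarrow0$ for all $i$\;
\ForEach{stage $\ell=0,1,\ldots$ with $w_\ell\ge W$}{
 Compute $\phi$ and $q$ from \eqref{eq:phi}\;
 \ForEach{frame $1,\ldots,k$ of the stage}{
  \If{this is not the first frame of the epoch}{
   \tcp{Judge the previous frame's candidates}
   $X_j\leftarrow\clip\big(\phi^-(\bar r_j)/\phi^-(\hat\mu^-_{I_j})\big)$ for $j\in[J]$\;
   $Y\leftarrow\clip(q_{I_1}/q^-_{I_1})$\;
   Independently accept $I_1$ with probability $\frac52X_1-2Y$ and each $I_j$, $j\ge2$, with probability $\frac12X_j$\;
  }
  $i^*\leftarrow$ the first accepted candidate, or a draw from $U_{[k]}$ if there is none\;
  Draw new candidates $I_1,\ldots,I_J$ independently from $q$\;
  \ForEach{$j=1,\ldots,J$}{
   Repeat $N_\ell$ times: in a uniformly random order, play a fresh draw from $q$ (survey), $I_j$ (trial) and $i^*$\;
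   $\bar r_j\leftarrow$ average reward in these $N_\ell$ trial steps\;
  }
 }
 Recompute all $\hat\mu_i$ from the survey steps of this stage\;
}
\end{algorithm}

\subsection{Regret bounds}

\begin{theorem}\label{thm:lower}
For all $k,T,\rho,\delta$,
\[
\frac{R^*}{T}\ge c\min\bigg\{1,\ \sqrt{\frac kT}+(k\rho)^{1/3}
+\min\Big\{\Big(\frac\rho\delta\Big)^{1/3},\ \frac{k(\rho^{1/3}+T^{-1/2})}{\log k}\Big\}\bigg\}.
\]
\end{theorem}

\begin{theorem}\label{thm:small}
Let $\rho>0$.
\begin{enumerate}
\item[(i)] Suppose $0<\delta\le k^{-C}$ and $T\ge4(\log(1/\delta)/\rho^2)^{1/3}$. There is a stationary environment in which every algorithm that is $\delta$-fair in expectation has
\[
R(T)\ge cT\min\{1,\,k(\rho\log(1/\delta))^{1/3}\}.
\]
\item[(ii)] An algorithm that is $0$-fair in expectation has $p^t=U_{[k]}$ for all $t$ in every Bernoulli environment.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:search}
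\textsc{Fair-Search} is $\delta$-fair in expectation, and
\[
R(T)=O\big(k\sqrt{TL}+kT(\rho L)^{1/3}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:offset}
\textsc{Fair-Offset} is $\delta$-fair in expectation, and
\[
R(T)=O\Big(L^3\big(\sqrt{kT}+T(k\rho)^{1/3}+T(\rho/\delta)^{1/3}\big)\Big).
\]
\end{theorem}

\begin{remark}
The better of the two algorithms matches Theorem \ref{thm:lower} within a factor $O(L^3\log k)$. If the hypotheses of Theorem \ref{thm:small}(i) hold and $\delta\le1/T$, then $L=O(\log(1/\delta))$, and Theorem \ref{thm:search} gives
\[
R^*=\Theta\big(T\min\{1,\,k(\rho\log(1/\delta))^{1/3}\}\big).
\]
The lower bounds hold under both definitions of fairness. The upper bounds, and therefore all claims of tightness, concern Definition \ref{def:weak}.
\end{remark}

\section{Discussion}
Logarithmic factors are ignored in this section. For $T\ge\rho^{-2/3}$, the minimax regret per step is the smaller of $1$ and
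\[
\begin{cases}
(k\rho)^{1/3}&\text{if }\delta\ge1/k,\\
(\rho/\delta)^{1/3}&\text{if }k^{-3}\le\delta\le1/k,\\
k\rho^{1/3}&\text{if }\delta\le k^{-3}.
\end{cases}
\]

Let $\rho=T^{-\kappa}$ with $\kappa\le1$. As $\alpha\to\kappa/2$, the guarantee of \textsc{Fair-UCB}e approaches tolerance $T^{-\kappa/4}$ and regret $k^{3/2}T^{1-\kappa/4}$. Suppose that some algorithm with this tolerance has regret $k^\sigma T^{1-\gamma}$ for all $k$ and $T$. Theorem \ref{thm:lower}, applied with $k=2$ and with $k=T^{\kappa/12}$, gives
\[
\gamma\le\frac\kappa4+\frac\kappa{12}\min\{\sigma,1\}.
\]
Thus every gain over the exponent $\kappa/4$ has to be paid for with a power of $k$, and the unconstrained exponent $\kappa/3$ needs a full factor $k$. Under Definition \ref{def:weak}, equality is attained for every $\sigma\in[1/3,1]$.

\subsection{On the stationary limit}
\citet{shaarad2020} observe that their bound approaches the stationary one as the drift vanishes. For fairness in expectation, this limit is not uniform in $\delta$. At $\rho=0$ the regret is $\sqrt{kT}$, as it is without fairness. Once $\rho\ge\delta k^3T^{-3/2}$, it is at least $\min\{T,k\sqrt T\}$. For small $\delta$, a drift that is far too slow to be detected within the horizon can therefore cost a factor $\sqrt k$.

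\subsection{On sublinearity}
For $\rho=T^{-\kappa}$ with $\kappa\le1$, the bound for \textsc{Fair-UCB}e becomes nontrivial at $T=k^{3/\alpha}\ge k^{6/\kappa}$. Without fairness the threshold is $k^{1/\kappa}$. When $\delta\le k^{-3}$, Theorem \ref{thm:lower} shows that no fair algorithm has a threshold below $k^{3/\kappa}$. \textsc{Fair-Search} attains this threshold under Definition \ref{def:weak}.

\section{Proofs for Theorems \ref{thm:lower}--\ref{thm:offset}}
The lemmas stated in this section are proved in the Appendix.

\subsection{Proof of Theorem \ref{thm:lower}}
Fix an algorithm that is $\delta$-fair in expectation. All rewards in this proof and the next are Bernoulli.

\subsubsection{Selection probabilities near a tie}
Fix $t$. The vector $p^t=p^t(\mu)$ is a polynomial in the means at times $s<t$, so it is also defined for complex arrays. For an array $h$, put $\|h\|^2=\sum_{s<t}\max_i|h_i^s|^2$.

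\begin{lemma}\label{lem:complex}
If $x$ has entries in $[1/4,3/4]$ and $h$ is complex, then $\|p^t(x+h)\|_1\le\exp(3\|h\|^2)$. Consequently, the coefficient of $z^r$ in $p^t(x+zh)$ has $\ell_1$ norm at most $e^3\|h\|^r$.
\end{lemma}

For a set $\M$ of disjoint pairs of arms, let $\|y\|_\M=\sum_{\{i,j\}\in\M}|y_i-y_j|$. This seminorm is at most $\|y\|_1$. If the two arms of every pair are tied at time $t$, it vanishes on fair vectors. In an admissible environment with these ties, therefore,
\begin{equation}\label{eq:tie}
\|p^t\|_\M\le2\delta.
\end{equation}
Because drift is allowed, the derivative $Dp^t$ is also constrained, even in directions that break the ties.

\begin{lemma}\label{lem:deriv}
Let $\rho>0$ and $0<\delta\le1/8$. Let $x$ have entries in $[1/4,3/4]$ and drift at most $\rho/2$, and let the pairs of $\M$ be tied in $x$ at time $t$. Let $h$ have entries in $[-1,1]$, drift at most $(\rho/\delta)^{2/3}$, and $\|h\|^2\le3\rho^{-2/3}$. Then
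\[
\|Dp^t(x)[h]\|_\M\le70(\delta/\rho)^{1/3}.
\]
\end{lemma}

\subsubsection{Blocks}
Given an integer $2\le H\le T$, divide time into blocks of $H$ steps. If $H=T$, let $\psi\equiv1$. Otherwise let $\psi$ equal $\min\{1,4v/H,4(H-v)/H\}$ at the $v$th step of each complete block, and $0$ on the incomplete block, if any. In that case $\psi$ has drift at most $4/H$ and vanishes at the end of each block. In both cases there are at least $T/6$ \emph{plateau} steps, at which $\psi=1$.

Our environments have one parameter per block. Suppose that, whatever the earlier parameters are, a random choice of the current one gives expected regret at least $\Delta$ at each plateau step of the block. Fixing the parameters one block at a time then gives an environment with regret at least $\Delta T/6$. This argument first yields the known unconstrained bound.

\begin{lemma}\label{lem:base}
Every algorithm has regret at least $cT\min\{1,\sqrt{k/T}+(k\rho)^{1/3}\}$ in some admissible environment.
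\end{lemma}

This proves the theorem for $\rho=0$. For $\rho>0$, set
\begin{gather*}
H=\min\{T,\lceil2\rho^{-2/3}\rceil\},\qquad A=\frac1{16\sqrt H},\\
Q=\min\Big\{1,\Big(\frac\rho\delta\Big)^{1/3},\frac k{\sqrt H\log k}\Big\},\qquad G=\Big\lfloor\frac{Q\sqrt H}{140}\Big\rfloor.
\end{gather*}
We have $H\le3\rho^{-2/3}$, and $H^{-1/2}$ is within a factor $4$ of $\rho^{1/3}+T^{-1/2}$. It therefore suffices to prove $R^*\ge cTQ$.

If $G$ is less than an absolute constant $G_0\ge3$, chosen below, then $Q=O(H^{-1/2})$ and Lemma \ref{lem:base} gives the claim. So assume $G\ge G_0$, and put
\[
m=2\lceil2\log G\rceil\le6\log G,\qquad n=Gm.
\]
The three terms in the definition of $Q$ give
\begin{equation}\label{eq:params}
GA\le\frac{\min\{1,(\rho/\delta)^{1/3}\}}{2240},\qquad \delta\le G^{-3},\qquad n\le k.
\end{equation}

\subsubsection{A stack of wheels}
Label $n$ of the arms by $(\ell,j)\in[G]\times\mathbb Z_m$, and give the other arms mean $1/4$. The parameter of a block is an orientation $\theta$. Arm $(\ell,j)$ sits on wheel $\ell$ at angle $\theta+2\pi j/m$, and its mean is its height:
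\[
\mu^s_{\ell,j}=\tfrac12-(2\ell-1)A+A\psi(s)\cos(\theta+2\pi j/m).
\]
All means lie in $[1/4,1/2]$. The drift is $0$ if $H=T$, and at most $4A/H\le\rho/2$ otherwise. On the plateau, the bottom of each wheel touches the top of the next.

Fix a block, the orientations of the earlier blocks, and a plateau step $t$. Let $P_{\ell,j}(\theta)$ be the probability of choosing $(\ell,j)$ at time $t$. Define
\[
f_\ell(\beta)=\frac1m\sum_jP_{\ell,j}\Big(\beta-\frac{2\pi j}m\Big),\qquad
F_\ell(\beta)=\frac{f_\ell(\beta)+f_\ell(-\beta)}2.
\]
Let $\Theta$ be the set of the $m$ multiples of $2\pi/m$, modulo $2\pi$. If $\theta$ is uniform on $\beta+\Theta$, then $f_\ell(\beta)$ is the probability of choosing the arm at angle $\beta$ on wheel $\ell$. We will show that all the functions $F_\ell$ are close to one constant.

\emph{Between wheels.} As $m$ is even, $\pi\in\Theta$. For $\theta\in\Theta$, the arm at angle $\pi$ on wheel $\ell$ is tied with the arm at angle $0$ on wheel $\ell+1$. These pairs are disjoint. Averaging \eqref{eq:tie} over $\theta\in\Theta$ gives
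\begin{equation}\label{eq:junction}
\sum_{\ell<G}|F_\ell(\pi)-F_{\ell+1}(0)|\le2\delta.
\end{equation}

\emph{Within wheels.} Let $\beta_r=\pi r/m$ for $1\le r<m$. Since $\beta_r+\Theta=-\beta_r+\Theta$,
\[
F_\ell'(\beta_r)=\frac1{2m}\sum_{\theta\in\beta_r+\Theta}\big(P'_{\ell,j}(\theta)-P'_{\ell,j'}(\theta)\big),
\]
where $j$ and $j'$ are the arms at angles $\beta_r$ and $-\beta_r$ under orientation $\theta$. These two arms are tied. For fixed $\theta$, the pairs that arise for different $(\ell,r)$ are disjoint.

Apply Lemma \ref{lem:deriv} to these pairs with $h=A^{-1}\partial_\theta\mu$. This array has entries in $[-1,1]$ and $\|h\|^2\le H$. Its drift is $0$ if $H=T$, and at most $4/H\le2\rho^{2/3}\le(\rho/\delta)^{2/3}$ otherwise. Only $2m$ orientations occur in total, so
\begin{equation}\label{eq:slopes}
\sum_{\ell=1}^G\sum_{r=1}^{m-1}|F_\ell'(\beta_r)|\le70A(\delta/\rho)^{1/3}.
\end{equation}

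This controls the derivatives only at finitely many angles. To pass to all angles, note that $|\cos\theta|\le2$ when $|\operatorname{Im}\theta|\le1$. Lemma \ref{lem:complex}, with $h$ equal to the cosine term in the current block, gives $|F_\ell|\le\exp(12A^2H)\le2$ on this strip.

\begin{lemma}\label{lem:trig}
If $F$ is a real, even trigonometric polynomial with $|F(\beta)|\le2$ for $|\operatorname{Im}\beta|\le1$, then on the real line
\[
\max F-\min F\le\frac8m\sum_{r=1}^{m-1}|F'(\pi r/m)|+110me^{-m}.
\]
\end{lemma}

\subsubsection{Regret}
By \eqref{eq:junction}, \eqref{eq:slopes} and Lemma \ref{lem:trig}, any two values $F_\ell(\beta)$ and $F_{\ell'}(\beta')$ at real angles differ by at most
\[
V=\frac{560A}m\Big(\frac\delta\rho\Big)^{1/3}+110Gme^{-m}+2\delta.
\]
Using \eqref{eq:params} and $e^{-m}\le G^{-4}$, we get $nV\le\frac14+(110m^2+2m)/G^2$. Choose $G_0$ so that this is at most $1/2$.

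Let $\theta$ be uniform on $\Theta$. Wheel $\ell$ is chosen with probability $\sum_{\beta\in\Theta}F_\ell(\beta)$. Hence one of the $n$ numbers $F_\ell(\beta)$, $\beta\in\Theta$, is at most $1/n$, and all of them are at most $3/(2n)$. The top $\lfloor G/2\rfloor$ wheels are thus chosen with probability at most $3/4$.

The best mean is $1/2$, and every arm outside these wheels falls short of it by at least $2A\lfloor G/2\rfloor\ge2GA/3$. The expected regret at time $t$ is therefore at least $GA/6\ge cQ$. Fixing the orientations block by block completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:small}}
For (ii), take any means in $[\frac12-\frac\rho2,\frac12+\frac\rho2]$ before time $t$, and let all means be $1/2$ from time $t$ on. This environment is admissible, so $p^t=U_{[k]}$. A polynomial that is constant on an open set is constant.

For (i), let $\omega\in(0,1)$ be the harmonic measure at $0$ of the segment $[1,2]$ in the domain $\{\operatorname{Re}z>-1/4\}\setminus[1,2]$. It is an absolute constant. By the two-constants theorem \citep{ransford1995}, an entire function $F$ with $|F|\le M$ on that half-plane and $|F|\le\eta$ on the segment satisfies $|F(0)|\le\eta^\omega M^{1-\omega}$.

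Assume $\delta\le k^{-10/\omega}$. Put $\Lambda=\log(1/\delta)$, $c_1=\sqrt{\omega/96}$ and
\[
H=\lceil(\Lambda/\rho^2)^{1/3}\rceil\le2(\Lambda/\rho^2)^{1/3},\qquad
g=\min\{1/(4k),\,c_1(\rho\Lambda)^{1/3}\}.
\]
The stationary environment has means $\mu_i=\frac12-(i-1)g$. Fix $t>H$ and $i<k$. For $z\in\mathbb C$, change the recent past of arm $i+1$ to
\[
\mu_{i+1}^{t-v}=\mu_i-g\,(v/H)^z,\qquad1\le v\le H,
\]
and let $F(z)=p_i^t-p_{i+1}^t$. This function is entire, and $F(0)$ is its value in the stationary environment.

For $z\in[1,2]$, continue with $\mu_{i+1}^s=\mu_i$ for $s\ge t$. The drift is at most $2g/H\le\rho$, so \eqref{eq:tie} gives $|F(z)|\le2\delta$. For $\operatorname{Re}z\ge-1/4$, the deviation $h$ from the stationary means satisfies
\[
\|h\|^2\le4g^2\sum_{v=1}^H(H/v)^{1/2}\le8g^2H\le16c_1^2\Lambda.
\]
Lemma \ref{lem:complex} then gives $|F(z)|\le\delta^{-\omega/2}$. Hence
\[
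|F(0)|\le2\delta^{\omega/2}\le2k^{-5}\le1/(4k^2).
\]
This holds for all $i<k$, so every arm has probability at least $1/(2k)$ in the stationary environment. The regret at each of the $T-H\ge T/2$ times $t>H$ is at least $g(k-1)/4$. \qed

\subsection{Proof of Theorem \ref{thm:search}}
Fix an epoch, and use the notation of Algorithm \ref{alg:search}. During the epoch each mean moves by at most $\rho H\le g$.

\subsubsection{The weights form a martingale}
Condition on everything before a search, and let $y=v\mathbf 1_S$. Initially $y=\mathbf 1_B/(4k)$. At each level, either $y$ is unchanged, or each coordinate is doubled or set to zero with probability $1/2$ each. This is so whatever the estimates are. Hence $y$ is a martingale. It changes only when $\|y\|_1\le1/2$, so $\|y\|_1\le1$ throughout and $\pi$ is a probability vector.

Since $\pi$ is affine in $y$, its expectation at every level equals its initial value $U_B$. The lengths of the levels are fixed when the search begins. If $B_t$ denotes the active set at time $t$, it follows that
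\begin{equation}\label{eq:marginal}
p^t=\E[U_{B_t}].
\end{equation}
If $S\ne\emptyset$ after the last level, then $\|y\|_1>1/2$, because either the splitting has stopped or $v>1/2$. As $\E\|y\|_1\le1/4$, a search that is not cut off by the end of the epoch succeeds with conditional probability at least $1/2$.

\subsubsection{A successful search is correct}
When a split occurs at level $r$, we have $v=v_r$, so $\pi_i\ge v_r$ on $S$. Apply \eqref{eq:bern} with deviation $d_r/4$, and use $g\le\epsilon/4\le d_r/4$. Except with probability $2kTe^{-L}\le\delta/T$, every estimate made at any level $r$ satisfies
\[
|\hat\mu_i-\mu_i^s|\le d_r/2\quad\text{for all times $s$ of the epoch}.
\]
Call this the good event. On it, an arm that leaves $S$ on heads lies strictly below the new interval $I$ throughout the epoch. An arm that leaves on tails lies strictly above it.

The interval never becomes empty. A split replaces $|I|$ by $|I|/2-d_r$ and doubles $v$, so it reduces $v|I|$ by $2\epsilon v_r^{1/3}$. Since $\sum_rv_r^{1/3}<4$, the total reduction is less than $8\epsilon$, which is less than the initial value $D/(12k)$.

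After a successful search, some point in the middle third of $[b,b+D]$ therefore lies strictly below the means in $B_+$ and strictly above those in $B\setminus B_+$. By induction, on the good event the active means lie in $[b,b+D]$ and strictly exceed all inactive means throughout the epoch. So $U_{B_t}$ is fair at time $t$ with probability at least $1-\delta$, and \eqref{eq:marginal} proves fairness in expectation.

\subsubsection{Regret}
On the good event each step costs at most $D$. A search lasts $O(k^2L/D^2)$ steps, and the expected number of searches with a given value of $D$ is at most $2$. These values decrease geometrically and are at least $400kg$. The expected regret of the epoch is thus at most
\[
O(kL/g)+400kgH+1=O(kgH).
\]
There are at most $2T/H$ epochs, and $g=O(\sqrt{L/T}+(\rho L)^{1/3})$. \qed

\subsection{Proof of Theorem \ref{thm:offset}}
We may assume $W<1$. Since $a=O(L)$, the longest frame has length $F=O(L^4/W^2)$, and an epoch has length $M=O(kL^5/W^2)$. For $C_1$ large enough,
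\begin{equation}\label{eq:lengths}
M\le T,\qquad \rho M\le\zeta W/4,\qquad a\rho F/W\le\delta/10.
\end{equation}

\subsubsection{Accuracy of the survey}
Fix an epoch. Let $\nu_i$ be the means at its first step, and let $\Delta_i=\max_j\nu_j-\nu_i$. In stage $\ell$, call a number $x$ \emph{accurate for $i$} if $|x-\nu_i|\le\zeta(w_\ell+\Delta_i)$. Call the stage accurate if each estimate $\hat\mu_i$ used in \eqref{eq:phi} is accurate for $i$.

\begin{lemma}\label{lem:survey}
With probability at least $1-\delta/(4T)$, all stages of the epoch are accurate. In an accurate stage $\ell$:
\begin{enumerate}
\item[(i)] $\phi(x)/\phi(\hat\mu_i)\in[0.9,1.1]$ whenever $x$ is accurate for $i$;
\item[(ii)] if the previous stage was also accurate, each $q_i$ has changed by a factor in $[0.9,1.1]$;
\item[(iii)] $\sum_iq_i\Delta_i\le8w_\ell$.
\end{enumerate}
\end{lemma}

\subsubsection{The outdated distribution cancels}
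In the first frame of an epoch, $p^t$ is uniform. Fix a time $t$ in a later frame. Condition on the random orders and the survey observations in all earlier frames of the epoch, and suppose that all stages so far are accurate. This fixes $q$, $q^-$ and $\phi^-$.

The survey never uses the candidates or their trials. So the pairs $(I_j,\bar r_j)$ from the previous frame are conditionally independent, with $I_j\sim q^-$. Define vectors $m^j$ by
\[
m_i^j=q_i^-\,\E[X_j\mid I_j=i],\qquad\text{so that}\quad 0.9q^-\le m^j\le1.1q^-.
\]
Let $s_j$ be the probability that the first $j-1$ candidates are all rejected. By Lemma \ref{lem:survey}(ii), clipping does not affect $Y$. The law of $i^*$ is therefore
\[
\tfrac52m^1-2q+\tfrac12\sum_{j=2}^Js_jm^j+s_{J+1}U_{[k]}.
\]
Step $t$ plays $i^*$ with probability $1/3$. Otherwise it is a survey or trial step, and its arm has law $q$. The terms in $q$ cancel, and the conditional law of $i^t$ is
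\begin{equation}\label{eq:law}
\tfrac56m^1+\tfrac16\sum_{j=2}^Js_jm^j+\tfrac13s_{J+1}U_{[k]}.
\end{equation}
As this is a probability vector, the coefficients of the $m^j$ sum to at most $10/9$. Also $s_{J+1}\le0.55^{J-1}\le e^{-L}$.

\subsubsection{Fairness}
Let $N$ and $w$ be the parameters of the previous frame, and let $\xi_i$ be the average of $N$ independent Bernoulli$(\mu_i^t)$ variables. The vector
\[
m_i^*=\E[\phi^-(\xi_i)]/Z^-
\]
is fair at time $t$, because $\phi^-$ is nondecreasing and is the same for all arms.

Put $\Gamma_i(x)=\clip(\phi^-(x)/\phi^-(\hat\mu_i^-))$. Since $\log\phi^-$ is $(a/w)$-Lipschitz, $\Gamma_i$ is $(1.1a/w)$-Lipschitz. The trials took place within $2F$ steps of $t$. Given $I_j=i$, we can thus couple $\bar r_j$ with $\xi_i$ so that $\E|\bar r_j-\xi_i|\le2\rho F$. This gives
\[
|m_i^j-q_i^-\,\E\Gamma_i(\xi_i)|\le2.2\,q_i^-a\rho F/W.
\]
By Hoeffding's inequality with deviation $\zeta w/2$, and by \eqref{eq:lengths}, $\xi_i$ is accurate for $i$ in the previous frame's stage except with probability $2e^{-L}$. When it is accurate, Lemma \ref{lem:survey}(i) gives $q_i^-\Gamma_i(\xi_i)=\phi^-(\xi_i)/Z^-$. Both sides always lie in $[0,2]$. Hence
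\[
\|m^j-m^*\|_1\le2.2\,a\rho F/W+4ke^{-L}\le\delta/2.
\]

Replacing every $m^j$ by $m^*$ in \eqref{eq:law} gives a fair vector at $\ell_1$ distance at most $5\delta/9$. Normalizing this vector at most doubles the distance. So \eqref{eq:law} is within total variation distance $5\delta/9$ of a fair probability vector. Now average over the conditioning, using $U_{[k]}$ as the fair vector if some stage is inaccurate. The resulting distance is at most $5\delta/9+\delta/(4T)\le\delta$.

\subsubsection{Regret}
By \eqref{eq:law}, \eqref{eq:lengths} and Lemma \ref{lem:survey}, a step in stage $\ell$ has expected regret $O(w_\ell+1/T)=O(w_\ell)$. This also holds in the first frame, since $w_0\ge1$.

Up to a factor $2$, the stage lengths are proportional to $w_\ell^{-2}$. We have $\sum_\ell w_\ell^{-1}\le2/(\zeta W)$. At least $1/\zeta$ stages have $w_\ell\le e^2W$, so $\sum_\ell w_\ell^{-2}\ge e^{-4}/(\zeta W^2)$. An epoch therefore has regret $O(WM)$. Since $M\le T$, the total regret is $O(WT)$. \qed

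\section{Related work}
The closest work is that of \citet{shaarad2020}, whose model we use. Definition \ref{def:strong}, and the idea of forcing near-uniform play through a chain of possible ties, are due to \citet{joseph2016}. Their lower bound constrains the algorithm conditionally on its history, and Theorem \ref{thm:offset} with $\rho=0$ shows that it does not extend to Definition \ref{def:weak}. Like theirs, our lower bounds use only the equal treatment of equal arms.

Slowly varying bandits without fairness were studied by \citet{slivkins2014} and \citet{wei2018}. \citet{krishnamurthy2021} proved the lower bound $\Omega(T\rho^{1/3})$ for two arms, and \citet{suk2024} obtained the dependence on $k$. Lemma \ref{lem:base} is this known bound, proved by a block argument in the manner of \citet{besbes2014}. \citet{sahu2026} determine the cost of keeping narrow confidence intervals for all current gaps. Their constraint concerns the reported intervals and leaves the selection probabilities free.

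Other fairness notions lead to different questions. \citet{wang2021} ask for exposure proportional to a prescribed function of merit. \citet{barman2022} and \citet{sarkar2026} also take expectations over the history, but measure fairness across time steps. These three papers concern stationary environments.

Several of our tools have familiar sources. The heights of $m$ equally spaced points on a circle have their first $m-1$ power sums unchanged by rotation. The wheels were suggested by this classical fact, and are related to moment matching in lower bounds for estimation \citep{lepski1999}. Complex-analytic propagation of smallness was used for a statistical problem by \citet{polyanskiy2017}. Random thresholds appear in replicable learning \citep{impagliazzo2022}. Rejection sampling is due to \citet{vonneumann1951}, and the conversion to Bernoulli rewards is as in \citet{agrawal2012}.

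\section{Conclusion}
We have determined, up to logarithmic factors, the minimax regret of slowly varying bandits that are fair in expectation. As the tolerance falls from $1/k$ to $k^{-3}$, the regret per step over long horizons rises from $(k\rho)^{1/3}$ to $k\rho^{1/3}$. At tolerance zero, no learning is possible. These bounds limit every improvement of \textsc{Fair-UCB}e, including improvements that give up fairness conditionally on the history.

\appendix
\section{Proofs of Lemmas \ref{lem:complex}--\ref{lem:survey}}

\subsection{Proof of Lemma \ref{lem:complex}}
Once its internal randomness is fixed, the algorithm up to time $t$ is one of finitely many binary decision trees of depth $t-1$. A node that plays arm $i$ at time $s$ has outgoing edges of weights $\mu_i^s$ and $1-\mu_i^s$. The coordinate $p_i^t$ is the sum, over leaves labelled $i$, of the product of the weights along the path.

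For a single entry $\mu=x+h$, the Cauchy--Schwarz inequality gives
\[
(|\mu|+|1-\mu|)^2\le\frac{|\mu|^2}x+\frac{|1-\mu|^2}{1-x}=1+\frac{|h|^2}{x(1-x)}\le e^{6|h|^2}.
\]
Summing the absolute values of the products level by level proves the first claim for a tree. Averaging over trees proves it in general. The second claim is Cauchy's estimate on the circle $|z|=1/\|h\|$, and is trivial if $\|h\|=0$. \qed

\subsection{Proof of Lemma \ref{lem:deriv}}
Let $\tau=(\delta/\rho)^{2/3}$ and $\chi(s)=\min\{1,(t-s)_+/\tau\}$. Split $h$ into an old part $h_0=\chi h$ and a recent part $h_1=(1-\chi)h$.

The recent part is nonzero at fewer than $\tau$ times $s<t$. By Lemma \ref{lem:complex},
\[
\|Dp^t(x)[h_1]\|_\M\le e^3\sqrt\tau=e^3(\delta/\rho)^{1/3}.
\]

The old part vanishes at time $t$ and has drift at most $2/\tau$. Let $z=\rho\tau/4\le1/4$. Both $x$ and $x+zh_0$ are admissible and have the ties $\M$ at time $t$, so both satisfy \eqref{eq:tie}. Moreover, $z\|h_0\|\le\frac{\sqrt3}4\delta^{2/3}\le\frac12$. By Lemma \ref{lem:complex}, the terms of degree at least two in $p^t(x+zh_0)$ have total $\ell_1$ norm at most $2e^3z^2\|h_0\|^2\le8\delta$. Hence
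\[
\|Dp^t(x)[h_0]\|_\M\le\frac{2\delta+2\delta+8\delta}z=48(\delta/\rho)^{1/3}.
\]
Finally, $48+e^3<70$. \qed

\subsection{Proof of Lemma \ref{lem:base}}
Use blocks of length $H=\min\{T,\lceil2(k/\rho^2)^{1/3}\rceil\}$, and put $A=\frac1{16}\min\{1,\sqrt{k/H}\}$. In each block, one uniformly chosen arm has mean $\frac12+A\psi$ and the others have mean $\frac12$. The drift is $0$ if $H=T$, and at most $4A/H\le\rho$ otherwise.

Fix the earlier blocks. Let $\Prob_i$ be the law of the run up to the end of the current block when arm $i$ is raised, and $\Prob_0$ the law when no arm is raised. If $n_i$ is the expected number of pulls of $i$ in the block under $\Prob_0$, then $\mathrm{KL}(\Prob_0,\Prob_i)\le3A^2n_i$. By Pinsker's and Jensen's inequalities,
\[
\frac1k\sum_i\Prob_i(i^t=i)\le\frac1k+\sqrt{\frac{3A^2H}{2k}}\le\frac34.
\]
Each plateau step thus has expected regret at least $A/4$. The lemma follows from $\sqrt{k/H}\ge\max\{\sqrt{k/T},(k\rho)^{1/3}/\sqrt3\}$. \qed

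\subsection{Proof of Lemma \ref{lem:trig}}
Write $F(\beta)=\sum_{d\ge0}\gamma_d\cos d\beta$. Shifting the contour in the formula for the Fourier coefficients gives $|\gamma_d|\le4e^{-d}$. Let $\tilde F$ be the sum of the terms with $d<m$. On the real line, both $|F-\tilde F|$ and $|F'-\tilde F'|$ are at most
\[
4\sum_{d\ge m}de^{-d}\le11me^{-m}=:\eta.
\]
Put $\beta_r=\pi r/m$. Orthogonality of the discrete sine transform gives $-d\gamma_d=\frac2m\sum_{r=1}^{m-1}\tilde F'(\beta_r)\sin d\beta_r$ for $1\le d<m$. Therefore
\[
\tilde F(\beta)-\gamma_0=-\frac2m\sum_{r=1}^{m-1}\tilde F'(\beta_r)\sum_{d=1}^{m-1}\frac{\sin d(\beta_r+\beta)+\sin d(\beta_r-\beta)}{2d}.
\]
It is classical that all partial sums of $\sum_d(\sin dx)/d$ are bounded in absolute value by $\int_0^\pi\frac{\sin x}x\,dx<2$. So the inner sum is at most $2$ in absolute value, and
\[
\max F-\min F\le\frac8m\sum_r|\tilde F'(\beta_r)|+2\eta\le\frac8m\sum_r|F'(\beta_r)|+10\eta,
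\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:survey}}
Consider an accurate stage $\ell$, and put $V_i=1+\Delta_i/w_\ell$. Accuracy gives $|\max_j\hat\mu_j-\max_j\nu_j|\le\zeta w_\ell$. If $x$ is accurate for $i$, it follows that $|u(x)-V_i|\le2\zeta V_i$, and so
\begin{equation}\label{eq:u}
e^{-3\zeta}\le u(x)/V_i\le e^{3\zeta}.
\end{equation}
Since $a\ge2$, the ratio in (i) is within a factor $e^{6a\zeta}$ of $1$. This proves (i).

From one stage to the next, $V_i$ changes by a factor of at most $e^\zeta$. If both stages are accurate, then $u(\hat\mu_i)$, $\phi(\hat\mu_i)$ and $q_i$ change by factors of at most $e^{7\zeta}$, $e^{14a\zeta}$ and $e^{28a\zeta}=e^{0.07}$, respectively, in either direction. This proves (ii).

Write $u_i=u(\hat\mu_i)$. Then $\Delta_i\le2w_\ell u_i$ by \eqref{eq:u}, and $\sum_ju_j^{-a}\ge1$. Treating the arms with $u_i\le2$ and $u_i>2$ separately, we obtain
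\begin{align*}
\sum_iq_i\Delta_i&\le2w_\ell\bigg(\frac{\sum_iu_i^{1-a}}{\sum_ju_j^{-a}}+\frac1k\sum_iu_i^{-1}\bigg)\\
&\le2w_\ell(2+k2^{1-a}+1)=8w_\ell.
\end{align*}
This proves (iii).

It remains to bound the probability of an inaccurate stage. Stage $0$ is accurate because $\zeta w_0=1$. If stage $\ell$ is accurate, \eqref{eq:u} gives $q_i\ge1/(3kV_i^2)$. The stage has at least $kN_\ell$ survey steps. Condition on their times and apply \eqref{eq:bern} with deviation $\zeta w_\ell V_i/4$. The failure probability for each arm is at most
\[
2\exp(-N_\ell\zeta^2w_\ell^2/144)\le2e^{-L}.
\]
By \eqref{eq:lengths}, drift adds an error of at most $\zeta W/4$. The new estimates therefore satisfy
\[
|\hat\mu_i-\nu_i|\le\zeta(w_\ell+\Delta_i)/2\le\zeta(w_{\ell+1}+\Delta_i).
\]
A union bound over $k$ arms and at most $T$ stages gives a failure probability of at most $2kTe^{-L}=\delta/(4T)$. \qed

\footnotesize
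\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2012)]{agrawal2012}
Agrawal, S. and N.~Goyal (2012). Analysis of Thompson sampling for the multi-armed bandit problem. In \emph{COLT}.

\bibitem[Barman et~al.(2022)]{barman2022}
Barman, S., A.~Khan, A.~Maiti, and A.~Sawarni (2022). Fairness and welfare quantification for regret in multi-armed bandits. arXiv:2205.13930.

\bibitem[Besbes et~al.(2014)]{besbes2014}
Besbes, O., Y.~Gur, and A.~Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. In \emph{NIPS}.

\bibitem[Impagliazzo et~al.(2022)]{impagliazzo2022}
Impagliazzo, R., R.~Lei, T.~Pitassi, and J.~Sorrell (2022). Reproducibility in learning. In \emph{STOC}.

\bibitem[Joseph et~al.(2016)]{joseph2016}
Joseph, M., M.~Kearns, J.~Morgenstern, and A.~Roth (2016). Fairness in learning: Classic and contextual bandits. In \emph{NIPS}. arXiv:1605.07139.

\bibitem[Krishnamurthy and Gopalan(2021)]{krishnamurthy2021}
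Krishnamurthy, R. and A.~Gopalan (2021). On slowly-varying non-stationary bandits. arXiv:2110.12916.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017}
Polyanskiy, Y., A.~T. Suresh, and Y.~Wu (2017). Sample complexity of population recovery. In \emph{COLT}.

\bibitem[Ransford(1995)]{ransford1995}
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Sahu and Wells(2026)]{sahu2026}
Sahu, S. and M.~T. Wells (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.

\bibitem[Sarkar et~al.(2026)]{sarkar2026}
Sarkar, D., S.~Dutta, and S.~Ray Chowdhury (2026). Price of fairness in bandits: A tight minimax characterization. arXiv:2607.13402.

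\bibitem[Shaarad and Dukkipati(2020)]{shaarad2020}
Shaarad, A.~R. and A.~Dukkipati (2020). A regret bound for non-stationary multi-armed bandits with fairness constraints. arXiv:2012.13380.

\bibitem[Slivkins(2014)]{slivkins2014}
Slivkins, A. (2014). Contextual bandits with similarity information. \emph{Journal of Machine Learning Research} 15.

\bibitem[Suk(2024)]{suk2024}
Suk, J. (2024). Adaptive smooth non-stationary bandits. arXiv:2407.08654.

\bibitem[von Neumann(1951)]{vonneumann1951}
von Neumann, J. (1951). Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series} 12.

\bibitem[Wang et~al.(2021)]{wang2021}
Wang, L., Y.~Bai, W.~Sun, and T.~Joachims (2021). Fairness of exposure in stochastic bandits. In \emph{ICML}. arXiv:2103.02735.

\bibitem[Wei and Srivastava(2018)]{wei2018}
Wei, L. and V.~Srivastava (2018). On abruptly-changing and slowly-varying multiarmed bandit problems. In \emph{American Control Conference}.

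\end{thebibliography}
\end{document}
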